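\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtcolorbox{defbox}{enhanced,breakable,colback=cyan!5,boxrule=0pt,frame hidden}
\newcommand{\head}[1]{\noindent\textbf{\underline{#1:}}\ }
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\OPT}{\mathit{OPT}}

\title{On Approximating Dynamic and Discrete Flows in Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the evacuation of indivisible groups of different sizes through a dynamic network, with the aim of minimizing the weighted sum of arrival times. The problem is APX-hard, and published approximation algorithms apply only to paths. Suppose that crossing any edge takes at least $L\ge1$ time steps. We give a polynomial-time algorithm with ratio $1+O\big(\sqrt{\log^3(2L)/L}\big)$ for every directed or undirected network, with arbitrary capacities, sizes, weights, ready times and facilities. In particular, the problem has a constant-factor approximation. Conversely, there is a constant $c>0$ such that the ratio $1+c/\sqrt L$ is NP-hard to achieve for every $L$. Unless P${}={}$NP, the best possible relative error is therefore $L^{-1/2}$, up to a polylogarithmic factor in $L$. We also show that the problem remains APX-hard on directed planar networks with unit distances, even when all routes are long. The algorithm rounds a time-expanded bin packing relaxation and uses the recent constructive solution of the Koml\'os problem.
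\end{abstract}

\section{Introduction}

Dynamic network flows \cite{FF} are the standard model for planning evacuations \cite{HK}. Each edge takes some time to cross and admits a limited number of persons per time step. One minimizes either the last arrival time at the facilities (minmax) or the total of all arrival times (minsum). When the flow can be divided freely, much is known. The minmax problem is solvable in polynomial time \cite{HT}, its multicommodity version has an FPTAS \cite{FS}, and minsum facility location has efficient algorithms on paths \cite{BBHKK}.

Indivisible objects of \emph{equal} size are the subject of packet routing. Leighton, Maggs and Rao \cite{LMR} showed that packets with fixed paths can be delivered in time proportional to congestion plus dilation, and Peis and Wiese \cite{PW} treated general capacities and transit times. When the paths must also be chosen, constant-factor approximations for unit capacities and distances are known for minmax \cite{ST} and minsum \cite{JKR}.

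Evacuees, however, travel in groups of different sizes and priorities. Every edge then poses a bin packing problem with one bin per time step. On a single edge this is weighted minsum bin packing, which has a PTAS \cite{EL}. Manna, Roy and Suppakitpaisarn introduced the network problem under the name MS-DWSF. They gave a pseudo-polynomial $2$-approximation for paths of uniform capacity \cite{MRS2}. In \cite{MRS} they proved APX-hardness and gave a PTAS for paths with one facility, uniform capacity and a constant number of nodes. They left open trees with varying capacities and, as the harder question, graphs with several destinations.

\subsection{Our Contributions}

We determine the approximability of MS-DWSF on general networks, up to a polylogarithmic factor in the error, in terms of a lower bound $L\ge1$ on the edge distances.

Section~\ref{sec:alg} gives a deterministic polynomial-time algorithm with ratio
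\[
\rho(L)=1+O\Big(\sqrt{\log^3(2L)/L}\Big)
\]
on every network (Theorem~\ref{thm:main}). The hidden constant is absolute. Taking $L=1$ gives a constant-factor approximation for any graph, any capacities and any number of destinations, so MS-DWSF is APX-complete. To our knowledge, no guarantee had been published beyond paths. As $L$ grows the ratio tends to $1$, regardless of the size of the network. The same algorithm handles minmax and individual deadlines, and each group may have its own ready time and its own facilities. The analysis also shows that keeping groups together costs a factor of at most $2+o(1)$ as $L\to\infty$, compared with dividing each group freely over the edges on which it fits. The constant $2$ is optimal (Corollary~\ref{cor:price}).

Section~\ref{sec:hard} shows that the exponent $1/2$ cannot be improved unless P${}={}$NP. For every $L$, the ratio $1+c/\sqrt L$ is NP-hard to achieve, already in the undirected model of \cite{MRS} with unit weights and two group sizes (Theorem~\ref{thm:hard}). One might hope that long routes or a planar layout could take the place of long edges. For directed networks they cannot, even together (Theorem~\ref{thm:planar}).

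The square root has a simple explanation. Suppose that a narrow road brings individuals to an edge that is busy with large groups. If the individuals get a bin of their own once in $p$ steps, they lose a fraction $p/L$ of their travel time, and the large groups lose a fraction $1/p$ of the capacity. The losses balance at $p=\sqrt L$. Our algorithm repacks every edge in frames of roughly this length. The difficulty is that a frame may then be overloaded by only polylogarithmically many bins. This must hold for all edges, frames and size thresholds at once, with no dependence on the number of edges in a route. Independent random rounding is far too inaccurate for this.

Several ingredients come from earlier work. Refining delays from coarse to fine time scales is the method of \cite{LMR}; see also \cite{Rot}. Comparing bin packing instances through prefixes of the size order goes back to \cite{FL}, and its link to discrepancy to \cite{EPR}. We also use dyadic rectangles as in \cite{Beck}, bitwise rounding \cite{LSV}, the Karmarkar--Karp algorithm \cite{KK}, and the solution of the Koml\'os problem by Guo, Fang and Lu \cite{GFL1,GFL2}.

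\subsection{Problem Definitions}

A network is a directed graph $(V,E)$ in which each edge $e$ has a capacity $C(e)$ and a distance $d(e)$, both positive integers. As in \cite{MRS}, an undirected edge stands for two opposite edges, each with its own capacity. Throughout, $L$ is a positive integer with $d(e)\ge L$ for all $e$.

The input lists $n$ groups. A group $G$ has a positive integer size $S(G)$ and weight $w(G)$, an origin, an integer ready time $\tau(G)\ge0$, and a set $F(G)$ of facilities that does not contain the origin. Numbers are written in binary. We say that $G$ \emph{fits} on $e$ if $S(G)\le C(e)$.

A \emph{trip} of $G$ is a sequence $R$ of \emph{crossings} $(e_1,t_1),\dots,(e_k,t_k)$. The edges form a simple path from the origin to $F(G)$, and $G$ fits on each of them. The entry times are integers with $t_1\ge\tau(G)$ and $t_{i+1}\ge t_i+d(e_i)$, so groups may wait at nodes. The arrival time is $\alpha(R)=t_k+d(e_k)$. We assume that every group has a trip.

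A \emph{timetable} assigns a trip to every group, and $\alpha(G)$ denotes the arrival time of $G$. It is a \emph{schedule} if, for all $e$ and $t$, the groups entering $e$ at time $t$ have total size at most $C(e)$. The minsum problem for discrete and weighted set flow (MS-DWSF) asks for a schedule minimizing $\sum_G w(G)\alpha(G)$. An instance is \emph{basic} if all ready times are $0$ and all groups have the same facilities. The instances of \cite{MRS} are the basic undirected ones.

All time intervals are sets of consecutive integers.

\section{Hardness of Approximation}\label{sec:hard}

\subsection{Networks with Long Edges}

We reduce from bounded three-dimensional matching. An instance has $3m$ elements and a family of triples, and each element lies in at least one and at most three triples. Petrank \cite{Pet} proved that for some constant $\gamma\in(0,1)$ it is NP-hard to distinguish instances with $m$ disjoint triples from instances with at most $(1-\gamma)m$ disjoint triples.

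Let $K\ge4$ be an even constant, chosen below in terms of $\gamma$, and put
\[
k=K\lceil\sqrt L\,\rceil,\qquad p=Kk,\qquad \ell=kp=p^2/K,\qquad M=3p^2/2 .
\]
We construct a basic undirected instance in which all distances equal $\ell\ge L$ and all weights equal $1$.
\begin{enumerate}
\item For every element $u$, add nodes $u',u$ and an edge $\{u',u\}$ of capacity $1$.
\item For every triple $T$, add a node $v_T$, a facility $f_T$, and an edge $\{v_T,f_T\}$ of capacity $3p$.
\item Whenever $u\in T$, add an edge $\{u,v_T\}$ of capacity $1$.
\item Place $\ell$ groups of size $1$, called \emph{singles}, on each $u'$. Place $M$ groups of size $3p$, called \emph{full groups}, on each $v_T$.
\end{enumerate}
In any schedule, number the groups of each origin from $0$ in order of departure. Single number $i$ arrives no earlier than $3\ell+i$, and full group number $j$ no earlier than $\ell+j$. The \emph{excess} of a group is its arrival time minus this bound. There are at most $3m$ triples, so the sum $Z$ of all the bounds is $O(mp^4)$.

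We say that $T$ \emph{opens} at time $t$ if a single leaves $v_T$ for $f_T$ at time $t$. No full group can leave $v_T$ at such a time.

\begin{lemma}\label{lem:yes}
If there are $m$ disjoint triples, some schedule has total excess at most $3m\ell p$.
\end{lemma}
\begin{proof}
Send the singles of each element, one per step, to the chosen triple that contains it. Each chosen triple opens at the times $2\ell+jp-1$ for $j=1,\dots,k$, and sends $3p$ singles each time. The full groups use all other steps. The singles have average excess less than $p/2$. The $mM$ full groups of the chosen triples have excess at most $k$, and the others have none. The total is at most $3m\ell p/2+mMk=3m\ell p$.
\end{proof}

\begin{lemma}\label{lem:no}
There are constants $K$ and $\eta>0$, depending only on $\gamma$, with the following property. If there are at most $(1-\gamma)m$ disjoint triples, every schedule has total excess at least $(3+\eta)m\ell p$.
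\end{lemma}
\begin{proof}
Let $X$ be the number of pairs $(T,t)$ such that $T$ opens at time $t<4\ell$, and put $\nu=(X+2m)/(mk)$.

If $T$ opens $x$ times before time $4\ell$, each of its full groups with number $j\ge4\ell$ has excess at least $x$. The total excess of the full groups is thus at least
\begin{equation}\label{eq:full}
X(M-4\ell)=(\nu k-2)\,mp^2\Big(\frac32-\frac4K\Big)\ge m\ell p\Big(\Big(\frac32-\frac4K\Big)\nu-\frac3k\Big).
\end{equation}

Next, any $a$ triples cover at most $2a+(1-\gamma)m$ elements. Indeed, a maximal disjoint subfamily has at most $(1-\gamma)m$ members, and every other triple adds at most two elements to its union. So $a$ triples leave at least $m\varphi(a/m)$ elements uncovered, where
\[
\varphi(z)=\max\{0,\ 3-3z,\ 2+\gamma-2z\},\qquad A:=\int_0^\infty\varphi(z)\,dz=\frac32+\frac{3\gamma^2}4 .
\]
The function $\varphi$ is convex and nonincreasing, with $\varphi(0)=3$ and $\varphi(2)=0$.

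Consider single number $i$ of element $u$, and let $t=2\ell+i$. It reaches a triple containing $u$ no earlier than time $t$, and any other triple no earlier than $t+2\ell$. Its excess is therefore at least the number of $j\in\{1,\dots,\ell\}$ for which no triple containing $u$ opens during $[t,t+j)$.

Fix $j$ and choose $t$ uniformly from $[2\ell,3\ell)$. The expected number of triples that open during $[t,t+j)$ is at most $jX/\ell\le\nu mj/p$. By Jensen's inequality they leave at least $m\varphi(\nu j/p)$ elements uncovered in expectation. Since $\nu\ell/p=\nu k\ge2$, the total excess of the singles is at least
\begin{equation}\label{eq:single}
m\ell\sum_{j=1}^{\ell}\varphi(\nu j/p)\ge m\ell\Big(\int_0^\ell\varphi(\nu z/p)\,dz-3\Big)=m\ell p\Big(\frac A\nu-\frac3p\Big).
\end{equation}
By the inequality of arithmetic and geometric means, \eqref{eq:full} and \eqref{eq:single} add up to at least
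\[
m\ell p\Big(2\sqrt{A\,(3/2-4/K)}-6/K\Big).
\]
As $K\to\infty$, the bracket tends to $3\sqrt{1+\gamma^2/2}>3$.
\end{proof}

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that, for every fixed integer $L\ge1$, it is NP-hard to approximate MS-DWSF within $1+c/\sqrt L$ on networks with all distances at least $L$. This holds for basic instances on undirected bipartite graphs of maximum degree $4$, with equal distances, unit weights and two group sizes.
\end{theorem}
\begin{proof}
The construction has polynomial size and the stated properties. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the optima in the two cases differ by a factor of at least
\[
1+\frac{\eta m\ell p}{Z+3m\ell p}=1+\Omega(1/p)=1+\Omega(1/\sqrt L).\qedhere
\]
\end{proof}

\subsection{Directed Planar Networks}

We now reduce from vertex cover in cubic graphs, which is APX-hard \cite{AK}. The layout is a grid with graded capacities, a device also used for static single-sink flows \cite{SV}. Here the conflicts arise when one group overtakes another.

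Let $\Gamma$ be a cubic graph with vertices $1,\dots,N$ and edges $1,\dots,m$. Greedily color its edges properly with colors $0,\dots,4$, and number the edges so that the color $\chi(r)$ is nondecreasing in $r$. Choose any integer $\Delta\ge N+m$ and put
\[
k=4\Delta,\qquad s_r=3m-r,\qquad t(r,v)=3k\chi(r)+r+v .
\]
We construct a basic directed instance.
\begin{enumerate}
\item For every edge $r$, \emph{row} $r$ is a path of capacity $s_r$ from a new origin through nodes $(r,1),\dots,(r,N)$. Its first edge has distance $t(r,1)+1$ and the others have distance $1$. The origin holds $3\Delta$ \emph{light} groups of size $s_r$ and weight $1$.
\item For every vertex $v$, \emph{column} $v$ is a path of capacity $3m$ from a new origin through $(1,v),\dots,(m,v)$ to a new facility. The origin holds one \emph{heavy} group of size $3m$ and weight $\Delta$. A \emph{detour} edge of capacity $3m$ and distance $40k+\Delta$ leads from this origin to another new facility.
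\item If $v$ is an endpoint of $r$, insert a \emph{passing lane} with $k$ stages into column $v$, directly after $(r,v)$. A stage consists of three column edges of distance $1$, the first of which is its \emph{gate}. A shortcut of distance $1$ and capacity $s_r$ bypasses the other two. From the end of the lane, an \emph{exit} of distance $N+1-v$ and capacity $s_r$ leads to a new facility.
\item If $v$ is an endpoint of $r$, choose the distance of the column edge entering $(r,v)$ so that the column has length $t(r,v)$ up to that node. Choose the distance of the last edge so that the whole column has length $40k$. All remaining column edges have distance $1$.
\end{enumerate}
The distances in step 4 are positive because the edges at $v$ have increasing colors. The last edge of a column has distance at least $24k$. The network is planar and acyclic, with maximum degree $4$. All sizes are at least $2m$, so no two groups can enter an edge together.

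\begin{lemma}\label{lem:planar}
The optimum is $Z+\Delta^2\operatorname{vc}(\Gamma)$, where $\operatorname{vc}(\Gamma)$ is the size of a minimum vertex cover and $Z=O(N\Delta^2)$ is explicit. A schedule of cost $Z+\Delta^2x$ yields a vertex cover of size at most $x$.
\end{lemma}
\begin{proof}
A heavy group must use its column or its detour, so it arrives no earlier than $40k$. A light group of row $r$ cannot reach the rows and lanes of smaller index. It does not fit on the rows, shortcuts and exits of larger index. So it either uses one of its two lanes and the exit of that lane, or it uses the last edge of a column.

Number the light groups of row $r$ from $0$ in order of departure. If number $i$ uses an exit, it arrives no earlier than
\[
t(r,v)+1+i+2k+(N+1-v).
\]
This bound does not depend on $v$ and is at most $16k$. If the group uses the last edge of a column, it exceeds the bound by more than $\Delta$. Let $Z$ be the weighted sum of the bounds of all groups, and define excess as before.

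Given a vertex cover, send its heavy groups along their detours and the others down their columns. Send the light groups of each row, one per step, through the lane of an endpoint in the cover, using all shortcuts. Nobody waits after departure, and each cover vertex adds $\Delta^2$ to $Z$.

Conversely, fix a schedule and let $U$ be the set of vertices whose heavy groups have excess at least $\Delta$. Let $v\notin U$ be an endpoint of $r$. Its heavy group follows the column and waits fewer than $\Delta$ steps in total. Let $h_j$ be the time at which it enters gate $j$ of the lane at $(r,v)$. Let $A_j$ be the set of light groups of row $r$ that enter this gate before time $h_j$.

We have $|A_1|\le h_1-t(r,v)$. A member of $A_{j+1}\setminus A_j$ enters gate $j$ after time $h_j$, so it enters gate $j+1$ during $[h_j+3,h_{j+1})$. Hence $|A_{j+1}\setminus A_j|\le h_{j+1}-h_j-3$. Summing shows that $|A_k|$ is at most the waiting time of the heavy group, so $|A_k|<\Delta$.

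Every other light group of row $r$ in this lane enters gate $k$ at time $t(r,v)+3(k-1)+1$ or later. For number $i$, excess $0$ corresponds to entering at time $t(r,v)+1+i+2(k-1)$. Its excess is therefore at least $k-1-i\ge\Delta$.

Thus, if neither endpoint of $r$ is in $U$, at least $\Delta$ of its $3\Delta$ light groups have excess at least $\Delta$. Each vertex of $U$ and each edge not covered by $U$ adds at least $\Delta^2$ to $Z$. Adding one endpoint of each such edge to $U$ gives the cover.
\end{proof}

\begin{theorem}\label{thm:planar}
MS-DWSF is APX-hard for basic instances on directed acyclic planar networks with maximum degree $4$ and unit distances. For every fixed $D$, the same hardness ratio holds when every path from an origin to a facility has length at least $D$.
\end{theorem}
\begin{proof}
Take $\Delta=\max\{D,N+m\}$. Every path from an origin to a facility has length at least $2k\ge D$. Since $\operatorname{vc}(\Gamma)\ge N/2$, Lemma~\ref{lem:planar} gives an L-reduction with absolute constants. Finally, subdivide all edges into unit edges. The size remains polynomial, and the optimum is unchanged because any waiting inside an edge can be done at its head.
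\end{proof}

\section{Approximation Algorithm}\label{sec:alg}

The algorithm solves a relaxation in which each group has a probability distribution over trips. It selects one trip per group, delays parts of these trips until every short interval is nearly feasible, and then packs each short interval into bins. We describe the rounding first and the linear program last.

Put $\lambda=\lceil\log_2(2L)\rceil$. All constants hidden in $O(\cdot)$ are absolute. We use two known results.

\begin{theorem}[Koml\'os signing]\label{thm:komlos}
There are a constant $\kappa$ and a deterministic polynomial-time algorithm that, given rational vectors $v_j$ of Euclidean norm at most $1$, finds signs $\sigma_j\in\{-1,1\}$ with $\|\sum_j\sigma_jv_j\|_\infty\le\kappa$.
\end{theorem}

Existence was proved in \cite{GFL1}, and \cite{KL} gives an elementary proof. The first algorithm \cite{GFL2} uses real arithmetic. A deterministic version with polynomial bit complexity is due to Li; see \cite[Section 1.2]{GFL2} and \cite{AC}.

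\begin{theorem}[{Karmarkar and Karp \cite{KK}; see \cite[Section 4.6]{WS}}]\label{thm:kk}
A bin packing instance whose configuration linear program has value $z$ can be packed into $z+O(\log^2(z+2))$ bins in deterministic polynomial time. Configurations may repeat items.
\end{theorem}

\subsection{The Load of an Edge and Its Properties}

\begin{defbox}
\head{Load}
Fix an edge $e$. A group that fits on $e$ is \emph{large} if $S(G)>C(e)/(2L)$, and \emph{small} otherwise. List the large groups by nonincreasing size, and call an initial part of the list a \emph{prefix}. A \emph{pattern} is a nonnegative integer vector $a$, indexed by the large groups, with $\sum_Ga(G)S(G)\le C(e)$. For a nonnegative vector $y$ indexed by the groups that fit on $e$, put
\begin{align*}
\vol_e(y)&=\sum_G y(G)S(G)/C(e),\\
\lin_e(y)&=\min\Big\{\sum_a z_a:\ z\ge0,\ \sum_a z_a\,a(G)\ge y(G)\text{ for all large }G\Big\}.
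\end{align*}
The \emph{load} of $y$ is $\|y\|_e=\max\{\vol_e(y),\lin_e(y)\}$. It is monotone, subadditive and positively homogeneous. We write $y(Q)=\sum_{G\in Q}y(G)$.

\smallskip
A \emph{fractional schedule} gives each group a probability distribution on finitely many trips. Let $y_{e,t}(G)$ be the probability that $G$ enters $e$ at time $t$. The fractional schedule has \emph{load at most $\theta$} if $\|y_{e,t}\|_e\le\theta$ for all $e$ and $t$. A schedule has load at most $1$.
\end{defbox}

\begin{lemma}\label{lem:load}
The following hold.
\begin{enumerate}
\item $\|y\|_e\le2\vol_e(y)$.
\item Let $b\ge0$. If $\vol_e(y')\le\vol_e(y)+b$ and $y'(Q)\le y(Q)+b$ for every prefix $Q$, then $\|y'\|_e\le\|y\|_e+b$.
\item A set of groups with indicator vector $y$ can be packed in polynomial time into $(1+1/L)\|y\|_e+O(\log^2(\|y\|_e+2))$ bins of capacity $C(e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
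For (1), cover each large $G$ by the pattern with $\lfloor C(e)/S(G)\rfloor\ge C(e)/(2S(G))$ copies of $G$.

For (2), add $b$ to the entry of $y$ for the first large group, if there is one. This raises $\lin_e$ by at most $b$, and every prefix sum is now at least that of $y'$. Going down the list, we can assign the mass of $y'$ on each large group to unused mass of the new vector on groups that are at least as large. Take an optimal fractional packing of the new vector. In each pattern, replace each item at random by a group assigned to it or by nothing, in the proportions of the assignment. The results are patterns, and in expectation they cover $y'$.

For (3), pack the large groups by Theorem~\ref{thm:kk} and add the small groups by First Fit. If a new bin is opened, all bins but one are filled to a fraction of at least $1-1/(2L)$. There are then at most $(1+1/L)\vol_e(y)+1$ bins.
\end{proof}

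\subsection{Balanced Selection}

Suppose that each of several \emph{agents} has finitely many \emph{options}, with positive probabilities that sum to $1$. Each option has a cost. A \emph{selection} picks one option per agent. It is \emph{cheap} if its total cost is at most the expected total cost. All data are rational.

The next lemma is the bitwise rounding of \cite{LSV}. For its use with costs in scheduling, see \cite{BRS}.

\begin{lemma}\label{lem:select}
Suppose that each option carries a vector of Euclidean norm at most $1$. In polynomial time we can find a cheap selection whose vector sum is within $2\kappa+2$ of the expected sum in every coordinate.
\end{lemma}
\begin{proof}
Let $2^b$ be the least power of two that is at least the total number of options. Round every probability down to a multiple of $2^{-b}$, and give the removed mass to the cheapest option of the same agent. The expected cost does not increase. At most one unit of mass moves, so each coordinate changes by at most $2$.

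Now let $j=b,\dots,1$, and suppose that all probabilities are multiples of $2^{-j}$. Each agent has an even number of options whose probability is an odd multiple. Pair them, and apply Theorem~\ref{thm:komlos} to the vectors $(v-v')/2$ of all pairs. Within each pair, move mass $2^{-j}$ in the direction given by its sign. If this would increase the expected cost, use the opposite signs throughout.

All probabilities are now multiples of $2^{1-j}$, and each coordinate has changed by at most $2^{1-j}\kappa$. After the last round we have a cheap selection, and the changes sum to at most $2\kappa+2$.
\end{proof}

\begin{defbox}
\head{Periods and Options}
Let $P_i=8^iL$. Consider finitely many disjoint time intervals, called \emph{periods}. Each has a \emph{level} $i\ge0$ and at most $2P_i$ steps. Suppose that each option is a set of crossings by a single group. For an interval $I$, let $Y_{e,I}(G)$ be the number of selected crossings of $e$ by $G$ during $I$, and let $y_{e,I}(G)$ be its expectation. The system is \emph{admissible} if the following hold.
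\begin{enumerate}
\item The crossings of an option use distinct edges on which its group fits, and their times are at least $L$ apart.
\item Every crossing lies in a period, and an option meets at most one period of each level.
\item $\vol_e(y_{e,J})\le6P_i$ for every edge $e$ and every period $J$ of level $i$.
\end{enumerate}
\end{defbox}

The error in the next lemma depends only on $L$ and on the level of the period, even if the options continue through arbitrarily many other levels.

\begin{lemma}\label{lem:balance}
There is a constant $c_0$ such that every admissible system has a cheap selection with
\[
\|Y_{e,I}\|_e\le\|y_{e,I}\|_e+\beta_i,\qquad \beta_i:=c_0\,3^i(i+1)^2\lambda^3,
\]
for every edge $e$ and every interval $I$ inside a period of level $i$. It can be found in time polynomial in the size of the system and the total length of the periods.
\end{lemma}
\begin{proof}
Fix an edge $e$ and a period $J$ of level $i$. By condition 3, the large groups have total mass at most $12LP_i$ under $y_{e,J}$. Cut their list greedily into consecutive \emph{classes}, each of which is a single group or has mass at most $1$. Any two consecutive classes have mass more than $1$, so there are $O(LP_i)$ classes.

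Build a balanced binary tree on the classes and another on the steps of $J$, and identify each node with the groups or steps below it. Both trees have height $O(h_i)$, where $h_i=(i+1)\lambda$. For every node $T$ of the time tree we introduce the \emph{counter} $\vol_e(Y_{e,T})$, and also a counter $Y_{e,T}(Q)$ for every node $Q$ of the class tree.

Do this for all edges and periods. The vector of an option lists its contributions to all counters, with the counters of level $i$ divided by $3^i\lambda$. A crossing at level $i$ contributes at most $1$ to each of $O(h_i^2)$ counters. An option has at most $2\cdot8^i$ crossings at level $i$, and they affect different counters because their edges differ. The squared norm of its vector is therefore at most
\[
\sum_{i\ge0}\frac{O(8^ih_i^2)}{9^i\lambda^2}=O\Big(\sum_{i\ge0}(8/9)^i(i+1)^2\Big)=O(1).
\]
After scaling by a constant, Lemma~\ref{lem:select} gives a cheap selection in which every counter of level $i$ is within $O(3^i\lambda)$ of its expectation.

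An interval $I\subseteq J$ is a disjoint union of $O(h_i)$ nodes of the time tree. A prefix that ends at a class boundary is a disjoint union of $O(h_i)$ nodes of the class tree. So the volume of $Y_{e,I}$ and its sums over these prefixes are within $O(3^i\lambda h_i^2)$ of their expectations.

Extend any other prefix $Q$ to the prefix $Q^+$ that ends at the next class boundary. The class being completed has several groups, so it has mass at most $1$. Hence
\[
Y_{e,I}(Q)\le Y_{e,I}(Q^+)\le y_{e,I}(Q)+1+O(3^i\lambda h_i^2).
\]
Lemma~\ref{lem:load}(2) completes the proof.
\end{proof}

\subsection{Rounding a Fractional Schedule}

Fix a fractional schedule of load at most $\theta$, where $1\le\theta\le2$, and a cost for each of its trips. Put
\[
B=\big\lceil\sqrt{L\lambda^3}\,\big\rceil,\qquad B_i=4^iB,\qquad
\theta_i=\theta+2\sum_{j\ge i}\frac{\beta_{j+1}}{B_j}.
\]
The lengths $B_i$ grow faster than the errors $\beta_i$ and more slowly than the periods $P_i$. This makes both the overloads and the delays summable. In particular, $\theta_0=\theta+O(\lambda^3/B)$, because $\sum_j(3/4)^j(j+2)^2$ converges.

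There is thus an absolute integer $L_0\ge2$ such that $B\le L/4$ and $\theta_0\le3$ whenever $L\ge L_0$. We assume $L\ge L_0$ for now, and remove this assumption in the proof of Theorem~\ref{thm:round}.

For a timetable, $Y_{e,I}$ is the indicator vector of the groups that enter $e$ during $I$. The timetable is \emph{$i$-smooth} if $\|Y_{e,I}\|_e\le\theta_iB_i$ for every edge $e$ and every interval $I$ of $B_i$ steps.

\begin{lemma}\label{lem:initial}
There is a cheap selection of trips such that, for all $e$, all $i\ge0$ and all intervals $I\subseteq[0,P_i)$,
\[
\|Y_{e,I}\|_e\le\theta|I|+2\beta_i .
\]
\end{lemma}
\begin{proof}
Take the groups as agents and their trips as options. Use the period $[0,P_0)$ at level $0$ and the period $[P_{j-1},P_j)$ at level $j\ge1$, until all crossings are covered. This system is admissible, so Lemma~\ref{lem:balance} applies. Splitting $I$ at the period boundaries gives $\|Y_{e,I}\|_e\le\theta|I|+\sum_{j\le i}\beta_j\le\theta|I|+2\beta_i$.
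\end{proof}

We call this selection the \emph{initial timetable}. Let $r$ be the least index for which all its crossings lie in $[0,P_r)$. It is $r$-smooth, since $\theta B_r+2\beta_r\le\theta_rB_r$. We apply the following step for $i=r,r-1,\dots,1$.

\begin{defbox}
\head{Smoothing Step $i$}
For $q\ge0$, put
\[
W_q=[qP_i,(q+1)P_i),\qquad J_q=[q(P_i+B_i),(q+1)(P_i+B_i)).
\]
Crossings in $W_0$ are not moved. For each $q\ge1$ and each group $G$ with crossings in $W_q$, create an agent with four options of probability $1/4$ and cost $0$. Option $\xi\in\{0,1,2,3\}$ consists of the crossings of $G$ in $W_q$, all delayed by
\[
qB_i+\xi B_{i-1}.
\]
Take the corresponding intervals $J_q$ as periods of level $i$, and select options by Lemma~\ref{lem:balance}.
\end{defbox}

\begin{lemma}\label{lem:smooth}
The smoothing steps produce a $0$-smooth timetable. Every group keeps its path, and a crossing at time $t$ in the initial timetable ends at a time between $t$ and $\exp(2B/L)\,t$.
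\end{lemma}
\begin{proof}
We show by induction that, before step $i$, the timetable is $i$-smooth and agrees with the initial timetable on $[0,P_i)$. The second property persists because step $i$ moves no crossing into, out of, or within this interval.

In step $i$, every delay used for $W_{q+1}$ exceeds every delay used for $W_q$. So the gaps between consecutive crossings of a group do not shrink, and trips remain trips. The options for $W_q$ lie in $J_q$, which has $P_i+B_i\le2P_i$ steps. By $i$-smoothness, their expected volume on an edge is at most $\theta_iB_i\lceil P_i/B_i\rceil\le6P_i$. The system is therefore admissible.

After the step, the last $B_{i-1}$ steps of each $J_q$ contain no crossing. An interval of $B_{i-1}$ steps thus contains crossings from at most one $J_q$. To prove $(i-1)$-smoothness, it suffices to consider an interval $I\subseteq J_q$ with $|I|\le B_{i-1}$.

If $q=0$, Lemma~\ref{lem:initial} bounds the load by $\theta B_{i-1}+2\beta_i$. If $q\ge1$, the four intervals $I-qB_i-\xi B_{i-1}$ are disjoint and lie in one interval $I'$ of $B_i$ steps. Hence $y_{e,I}$ is at most a quarter of the vector $Y_{e,I'}$ before the step. By Lemma~\ref{lem:balance}, the new load is at most $\theta_iB_i/4+\beta_i$. In both cases the load is at most
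\[
\theta_iB_{i-1}+2\beta_i=\theta_{i-1}B_{i-1}.
\]

Finally, step $i$ delays a crossing at time $t\in W_q$ by at most $2qB_i\le2^{1-i}(B/L)\,t$. The product of the factors $1+2^{1-i}B/L$ over $i\ge1$ is at most $\exp(2B/L)$.
\end{proof}

\begin{theorem}\label{thm:round}
Let $L\ge1$ and $1\le\theta\le2$. Given a fractional schedule of load at most $\theta$ with costs on its trips, we can find a cheap selection of trips $R_G$ and a schedule such that every group $G$ follows the path of $R_G$ and
\[
\alpha(G)\le\Big(\theta+O\big(\sqrt{\lambda^3/L}\big)\Big)\,\alpha(R_G).
\]
The running time is polynomial in the input size and the latest arrival time in the fractional schedule.
\end{theorem}
\begin{proof}
First let $L\ge L_0$. Let $R_G$ be the trips of the initial timetable, and apply Lemma~\ref{lem:smooth}. Cut time into \emph{frames} $[qB,(q+1)B)$. The groups that enter an edge during a frame have load at most $\theta_0B=\theta B+O(\lambda^3)$. Since $\theta_0\le3$ and $B\le L$, Lemma~\ref{lem:load}(3) packs them into at most $\theta B+c_1\lambda^3$ bins, for an absolute constant $c_1$. Put
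\[
B'=\big\lceil\theta B+c_1\lambda^3+4B^2/L\big\rceil=\theta B+O(\lambda^3).
\]
On each edge, send the bins of frame $q$ in distinct steps of $[(q+1)B',(q+2)B')$.

This respects all capacities. A crossing at time $t$ moves to a time between $t$ and $(B'/B)t+2B'$, so ready times are respected as well. Now consider a crossing of an edge of distance $d\ge L$ and the next crossing of the same group. Their frame indices differ by at least $d/B-1$. Their new times therefore differ by at least
\[
\Big(\frac dB-2\Big)B'\ \ge\ d\Big(1-\frac{2B}L\Big)\Big(1+\frac{4B}L\Big)\ \ge\ d,
\]
where we used $B\le L/4$. So we have a schedule.

Let $(e,t)$ be the last crossing of $R_G$. Since $\alpha(R_G)=t+d(e)\ge L$,
\[
\alpha(G)\le\exp(2B/L)\frac{B'}B\,t+2B'+d(e)
\le\Big(\exp(2B/L)\frac{B'}B+\frac{2B'}L\Big)\alpha(R_G).
\]
The factor is $\theta+O(B/L+\lambda^3/B)=\theta+O(\sqrt{\lambda^3/L})$.

Now let $L<L_0$. Multiply $L$ and all distances by $L_0$. Replace each trip by two trips with the same cost and half the probability, in which each time $t$ becomes $L_0t$ and $L_0t+1$, respectively. All volumes are now at most $1$. By Lemma~\ref{lem:load}(1), the load with respect to the new value of $L$ is at most $2$, so the first case applies. Its schedule is also valid for the original distances, with arrivals that are no later. We lose an absolute constant factor, which the stated bound absorbs because $\lambda^3/L\ge1/L_0$.
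\end{proof}

Call a fractional schedule \emph{divisible} if $\vol_e(y_{e,t})\le1$ for all $e$ and $t$. This is an ordinary dynamic flow in which each group is divided freely over the edges on which it fits.

\begin{corollary}\label{cor:price}
The optimum of MS-DWSF is at most $2+O(\sqrt{\lambda^3/L})$ times the minsum cost of any divisible fractional schedule. For every $L$, there are instances where the ratio of the two optima is arbitrarily close to $2$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:load}(1), Theorem~\ref{thm:round} applies with $\theta=2$ and costs $w(G)\alpha(R)$. For the second claim, send $n$ groups of size $s$ and weight $1$ over one edge of capacity $2s-1$ and distance $L$. A schedule sends one group per step, while a divisible flow sends $2-1/s$. The ratio tends to $2-1/s$ as $n\to\infty$.
\end{proof}

\subsection{Linear Programming}

We allow each group a nondecreasing cost function $f_G:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$ that can be evaluated in polynomial time. Let $\OPT$ be the minimum of $\sum_Gf_G(\alpha(G))$ over all schedules. Distances and ready times may be exponentially large, so we first bound the time horizon.

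\begin{defbox}
\head{Remote Groups}
Let $\delta(G)$ be the earliest arrival time of $G$ in the absence of other groups. To \emph{insert} $G$ into a schedule of other groups, send it along a shortest path on which it fits. At each edge it waits for a step in which no other group enters. It waits fewer than $n$ steps per edge, so
\begin{equation}\label{eq:insert}
\alpha(G)\le\delta(G)+n\min\{|V|,\ \delta(G)/L\}.
\end{equation}
Call $G$ \emph{remote} if $L\ge n^2$ or $\delta(G)\ge n^2|V|$, and \emph{near} otherwise. For a remote group, \eqref{eq:insert} gives $\alpha(G)\le(1+L^{-1/2})\,\delta(G)$.
\end{defbox}

Let $\OPT'$ be the optimum for the near groups alone. Then
\begin{equation}\label{eq:split}
\OPT'+\sum_{G\text{ remote}}f_G(\delta(G))\le\OPT .
\end{equation}
Some optimal schedule of the near groups ends by time $H=2n^2|V|$, because any later group can be removed and inserted again. If there are near groups at all, then $L<n^2$.

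\begin{lemma}\label{lem:lp}
In polynomial time we can find a fractional schedule of the near groups with load at most $1+1/L$, arrival times at most $H$, and expected cost less than $\OPT'+1$.
\end{lemma}
\begin{proof}
Define the linear program $\mathrm{LP}(\theta)$ as follows. Each near group $G$ sends a unit flow through the time-expanded network with horizon $H$. The flow starts at its origin at time $\tau(G)$ and uses waiting arcs and edges on which $G$ fits. It pays $f_G(t)$ per unit for ending in $F(G)$ at time $t$. With $y_{e,t}(G)$ denoting the flow that enters $e$ at time $t$, we minimize the total payment subject to
\[
\vol_e(y_{e,t})\le1,\qquad y_{e,t}(G)\le\sum_az_{e,t,a}\,a(G)\ \ (G\text{ large on }e),\qquad\sum_az_{e,t,a}\le\theta,\qquad z\ge0 .
\]
The value of $\mathrm{LP}(1)$ is at most $\OPT'$. We take $\theta=1+1/L$ and use approximate dual separation as in \cite{KK}.

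The dual has polynomially many variables. Let $\pi_{e,t}(G)\ge0$ and $\mu_{e,t}\ge0$ belong to the second and third families of constraints. The variables $\mu_{e,t}$ occur only in the objective term $-\theta\sum\mu_{e,t}$ and in the constraints $\pi_{e,t}\cdot a\le\mu_{e,t}$ for all patterns $a$. There are polynomially many other constraints, which we check directly. The knapsack FPTAS either finds a violated pattern constraint or certifies that $\pi_{e,t}\cdot a\le\theta\mu_{e,t}$ for all $a$. If no violation is found, replacing $\mu$ by $\theta\mu$ gives a feasible dual solution of $\mathrm{LP}(1)$ with the same objective value.

For an integer $v$, add the constraint that the dual objective is at least $v+1/2$, and run the ellipsoid method \cite{GLS} with this oracle. There are two outcomes.
\begin{enumerate}
\item The oracle accepts a point. Then $\OPT'>v$.
\item The method proves infeasibility from polynomially many pattern constraints. The zero vector is dual feasible, so by duality $\mathrm{LP}(\theta)$ restricted to these patterns has a solution of cost less than $v+1/2$.
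\end{enumerate}
The second outcome occurs for $v=\sum_Gf_G(H)$. Binary search finds $v\ge0$ with the second outcome such that $v=0$ or $v-1$ has the first outcome. Then $v\le\OPT'$. Solve the restricted program and decompose its flows into paths. Replacing closed walks by waiting turns these into trips and increases no load or arrival time.
\end{proof}

\begin{theorem}\label{thm:main}
There are a function $\rho(L)=1+O\big(\sqrt{\log^3(2L)/L}\big)$ and a deterministic polynomial-time algorithm with the following guarantee. Given any instance with all distances at least $L\ge1$, and nondecreasing, polynomial-time computable costs $f_G:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$, it finds a schedule and integers $D(G)$ such that
\[
\sum_Gf_G(D(G))\le\OPT\qquad\text{and}\qquad\alpha(G)\le\rho(L)\,D(G)\ \text{ for every group }G .
\]
In particular, it is a $\rho(L)$-approximation algorithm for MS-DWSF.
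\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:round} to the fractional schedule of Lemma~\ref{lem:lp}, with cost $f_G(\alpha(R))$ for a trip $R$ of $G$. This takes polynomial time because $H$ is polynomial. For near groups put $D(G)=\alpha(R_G)$. The selection is cheap and its cost is an integer, so the cost is at most $\OPT'$.

Insert the remote groups one at a time and put $D(G)=\delta(G)$ for them. The first inequality follows from \eqref{eq:split}. The second follows from Theorem~\ref{thm:round} for near groups and from \eqref{eq:insert} for remote groups. For MS-DWSF, take $f_G(t)=w(G)\,t$.
\end{proof}

\begin{corollary}
MS-DWSF is APX-complete. Moreover, when all distances are at least $L$, each of the following can be computed in polynomial time.
\begin{enumerate}
\item Given deadlines that some schedule meets, a schedule in which every group arrives by $\rho(L)$ times its deadline.
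\item A $\rho(L)$-approximation for the minmax objective.
\item Given $T$, a schedule that evacuates by time $\rho(L)T$ at least as much weight as any schedule evacuates by time $T$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} with $L=1$ places the problem in APX, and it is APX-hard by \cite{MRS} or Theorem~\ref{thm:planar}. For (1), let $f_G$ be $0$ up to the deadline of $G$ and $1$ afterwards. For (2), use binary search on a common deadline. For (3), let $f_G$ be $0$ up to $T$ and $w(G)$ afterwards.
\end{proof}

\section{Concluding Remarks}

On general networks with distances at least $L$, the best relative error for MS-DWSF that is achievable in polynomial time lies between $\Omega(L^{-1/2})$ and $O(L^{-1/2}\log^{3/2}(2L))$, unless P${}={}$NP. We do not know whether any logarithmic factor is necessary. The constant that our proof gives for $L=1$ is large, and a small explicit ratio would be valuable in practice.

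The lower bound is proved only for minsum, so the right exponent for minmax remains open. Our planar reduction depends on one-way edges. It would be interesting to decide whether basic instances on undirected planar networks admit a PTAS.

\end{document}
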